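# The Price and the Limits of Confidence Width Tuning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, what can be gained by tuning the confidence width of OFUL (LinUCB) online.

First, we ask how well an arbitrary algorithm can compete with the regret $R^\star$ of the best candidate width on the instance at hand. For factors $\rho$ up to nearly the dimension $d$, a guarantee $\rho R^\star+B$ is attainable if and only if $B\gtrsim d\sqrt{T/\rho}$. A constant factor therefore forces an additive term as large as the guarantee of untuned OFUL, and the optimal competitive ratio against $R^\star+\sqrt T$ is $d^{2/3}$. The quadratic loss of regret balancing is also unavoidable, even for algorithms that know the action set and the linear model.

Second, we ask how good OFUL can become when its width is reset in every round using all past data. On $2d$ fixed actions, where regret $\sqrt{dT}$ is attainable, the minimax regret of such rules is $\min\{d\sqrt T,\,d^{1/3}T^{2/3}\}$. The lower bound holds even if the tuner is told the true parameter. It covers expected improvement and masters that select among OFUL learners.

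## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector from a set of actions in $\mathbb R^d$ and receives a noisy linear function of that vector. Its regret is the reward it loses over $T$ rounds by not choosing the best action. The model underlies many recommendation systems (Li et al., 2010), and its standard algorithm is OFUL, also called LinUCB (Abbasi-Yadkori et al., 2011). OFUL scores each action by its least-squares estimate plus $\beta$ standard errors and plays the highest score.

Theory prescribes a *width* $\beta$ of order $\sqrt d$, which gives regret of order $d\sqrt T$. Much smaller widths often perform far better, but they can also miss the best action forever. Choosing the width online is the first motivating example of Pacchiano, Dann, Gentile and Bartlett (2020a). They run OFUL with several widths under a master that balances regret bounds. Their guarantee is quadratic in the best width, whereas an oracle's would be linear.

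This leaves two questions. The first concerns the *price* of tuning. A master treats its learners as black boxes, although here we know their code and know that rewards are linear. Can an algorithm that uses this knowledge do as well as the best width?

The second concerns the *limits* of tuning. A tuner could pool all data and change the width in every round. Could this make OFUL minimax optimal on finite action sets?

We answer both questions negatively, with matching upper and lower bounds.

## 2 Related Work and our Contribution

Masters for bandit model selection are based on corralling (Agarwal et al., 2017; Pacchiano et al., 2020b) or on balancing and optimism (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020a; Cutkosky et al., 2020, 2021; Dann et al., 2024). If some learner has regret at most $D\sqrt n$ at all times $n$, their guarantees have the form $B+D^2T/B$. For OFUL learners this can be of order $d\sqrt T$ even when the best final regret is $\sqrt T$. Our master is a simple member of the second family, and what we add is an analysis in terms of final regret.

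Lower bounds of this product form are known for favored arms (Lattimore, 2015), black-box learners (Pacchiano et al., 2020b), and nested classes (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). They do not determine the price of tuning one known algorithm in one well-specified model.

Our lower bound rests on the cost of checking that a given action is optimal. Lee et al. (2021) observed that fast estimation of the optimal value would improve model selection. On the Euclidean ball such estimation needs only order $d/\epsilon^2$ samples (Maiti et al., 2026). On general sets its cost lies between $d/\epsilon^2$ and $d^2/\epsilon^2$ (arXiv:2612.11476). Our testing bound is of this type, on a family for which we can also control OFUL at different widths. The proof is a soft covering argument (Han and Verdú, 1993), made uniform over adaptive algorithms. Jin (2026) also plants a good action among Gaussian ones, using action sets that depend on the parameter and the history. Our action set is fixed in advance.

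On finite action sets, methods that split the data attain $\tilde O(\sqrt{dT})$ regret (Auer, 2002; Chu et al., 2011; Lattimore and Szepesvári, 2020, Chapter 22). Practical tuners instead vary the width on shared data (Ding et al., 2022). Several weaknesses of unsplit least squares are known:

- Adaptive sampling can bias it by $\sqrt d$ standard errors (Lattimore, 2023). Hamidi and Bayati (2020) use such a bias, with changing action sets, against Thompson sampling. We take from these works the idea of accumulating many small biases in one direction.
- Optimism is not asymptotically instance optimal (Lattimore and Szepesvári, 2017).
- A small constant width can give linear regret on a polytope (Ben Yahmed et al., 2026).

To our knowledge, no earlier work determines the minimax regret over arbitrary data-dependent widths. Such rules can insert rounds of pure exploration that remove the bias, and this changes the rate when $T\ll d^4$. Our upper bound in that regime switches to greedy play, as Song and Zhou (2022) do under assumptions on the contexts.

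### 2.1 Content of the paper

Section 3 gives the setup and Section 4 the master. Section 5 determines the price of tuning, and Section 6 its limits. Table 1 lists the results. The longer proofs are in the appendix.

| Quantity | Optimal value | Proof |
|---|---|---|
| Additive term $B$ in a guarantee $\rho R^\star+B$ | $d\sqrt{T/\rho}$ | Theorem 5.1 |
| Competitive ratio against $R^\star+\sqrt T$ | $d^{2/3}$ | Corollary 5.2 |
| Regret when width $\beta$ suffices, at budget $B$ | $B+\beta^2dT/B$ | Theorem 5.3 |
| Minimax regret of tuned OFUL on $2d$ actions | $\min\{d\sqrt T,d^{1/3}T^{2/3}\}$ | Theorem 6.1 |

*Table 1: Each entry is both an upper and a lower bound, up to logarithmic factors, in the range given by its theorem.*

## 3 Setup and Assumptions

In round $t\le T$, a finite action set $\mathcal A_t\subset\mathbb R^d$ is drawn i.i.d. The learner picks $a_t\in\mathcal A_t$ and observes $r_t=\langle a_t,\theta\rangle+\eta_t$, where $\eta_t\sim N(0,1)$ is independent of the past. We assume $\|a\|\le1$, $|\langle a,\theta\rangle|\le1$ and $\|\theta\|\le2\sqrt d$. All our lower bounds use a fixed action set that the learner knows.

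Let $\mu_t^\star=\max_{a\in\mathcal A_t}\langle a,\theta\rangle$ and $\mu^\star=\mathbb E\mu_t^\star$. Write $\Delta_t=\mu_t^\star-\langle a_t,\theta\rangle$ and $\mathsf{Reg}(n)=\sum_{t\le n}\Delta_t$.

Throughout, $d$ exceeds a sufficiently large absolute constant, $T\ge d^2$, and $L=\ln(eT)$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

**OFUL.** Let $V_t=I+\sum_{s<t}a_sa_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}a_sr_s$. An action $a$ has *estimate* $\hat\mu_t(a)=\langle a,\hat\theta_t\rangle$, *standard error* $w_t(a)=\|a\|_{V_t^{-1}}$, and *index*
$$\hat\mu_t(a)+\beta\,w_t(a).$$
OFUL with width $\beta$ plays an action of largest index, breaking ties by a fixed rule. We abbreviate $w_t=w_t(a_t)\le1$ and $e_t=\langle a_t,\hat\theta_t-\theta\rangle$.

**Candidate widths.** Like Pacchiano et al. (2020a), we use a doubling grid. Let $\beta_i=2^{i-1}\cdot110\sqrt L$, and let $M$ be the first index with $\beta_M\ge4\sqrt{dL}$. Then $M\le L$ and $\beta_M\le8\sqrt{dL}$. Learner $i$ is OFUL with width $\beta_i$, run on its own data, and $\mathsf{Reg}_i(n)$ is its regret after $n$ rounds. The benchmark is
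$$R^\star=\min_{i\le M}\mathbb E\,\mathsf{Reg}_i(T).$$

**Sufficient widths.** A width is *sufficient* for an instance if, with probability at least $1-1/T$, OFUL with that width has largest index at least $\mu_t^\star$ in every round. By Lemma C.1, $\beta_M$ is always sufficient. A sufficient width has the usual regret guarantee, even if its confidence ellipsoid misses $\theta$.

**Lemma 3.1.** *If $\beta\ge1$ is sufficient, then OFUL with width $\beta$ satisfies $\mathbb E\sum_{t\le T}\Delta_t^2\le28\beta^2dL$. Hence $\mathbb E\,\mathsf{Reg}(n)\le\beta\sqrt{28dLn}$ for all $n\le T$. If every suboptimal action has gap at least $\Delta$, then $\mathbb E\,\mathsf{Reg}(T)\le28\beta^2dL/\Delta$.*

*Proof.* When the largest index is at least $\mu_t^\star$, we have $0\le\Delta_t\le\beta w_t+e_t$. Lemma C.1(iii) gives $\sum_tw_t^2\le2dL$. Summing Lemma C.2 with $\vartheta=\theta$ gives
$$\tfrac12\,\mathbb E\sum_te_t^2\le\|\theta\|^2+\mathbb E\sum_t\frac{w_t^2}{1+w_t^2}\le5dL.$$
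The failure event contributes at most $4$, so $\mathbb E\sum_t\Delta_t^2\le4\beta^2dL+20dL+4$. The two consequences follow from Cauchy–Schwarz and from $\Delta_t\le\Delta_t^2/\Delta$. ∎

**Tuning rules.** A *tuning rule* runs one copy of OFUL and chooses a width $\beta(t)\in(0,\infty]$ in each round. Width $\infty$ means playing an action of largest standard error. The width and the tie-breaking may be randomized and may depend on the whole past.

## 4 Balancing at a Common Budget

Our master needs no candidate regret bounds. It gives every learner the same budget $B$ and keeps their average rewards level once that budget is added.

> **Algorithm 1.** Input: $M$ learners and a budget $B$.
> Let $n_i$ be the number of plays of learner $i$ so far, and $U_i$ their total reward. In each round, play and update a learner maximizing the score $(U_i+2B)/n_i$. The score is $\infty$ when $n_i=0$.

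For the analysis, give each learner its own stream of action sets and noise. This defines its run for $T$ rounds, of which the master reveals a prefix.

**Theorem 4.1.** *Let $M\le T$ and $B\ge3\sqrt{TL}$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathsf{Reg}(T)\le4MB+\gamma T,\qquad\text{where}\quad\gamma=\min_i\max_{1\le n\le T}\frac{(\mathsf{Reg}_i(n)-B)_+}{n}.$$

*Proof.* Let $U_i(n)$ be the total reward of learner $i$ after $n$ plays. The difference $n\mu^\star-U_i(n)-\mathsf{Reg}_i(n)$ is a sum of $n$ i.i.d. centered terms $\mu^\star-\mu_t^\star-\eta_t$, each sub-Gaussian with variance proxy $2$. By the maximal inequality, it is at most $B$ in absolute value for all $i$ and $n\le T$, except with probability $2Me^{-B^2/(4T)}\le1/T$.

On this event, the learner attaining $\gamma$ always has score at least $\mu^\star-\gamma$. So does every learner at the moment it is played. Suppose learner $i$ had $n$ plays before its last one. Then $U_i(n)+2B\ge n(\mu^\star-\gamma)$, which gives $\mathsf{Reg}_i(n)\le3B+n\gamma$. The last play adds at most $2\le B$. Now sum over $i$. ∎

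Let $Q_i$ be the sum of $\Delta_t^2$ over the run of learner $i$. Since $\mathsf{Reg}_i(n)\le\sqrt{nQ_i}\le B+nQ_i/(4B)$, every $i$ satisfies
$$\gamma\le\frac{Q_i}{4B},\qquad\text{and}\qquad\gamma=0\ \text{ if }\ \mathsf{Reg}_i(T)\le B.\tag{1}$$

## 5 The Price of Tuning

The lower bounds in this section apply to all algorithms, whether or not they use OFUL.

**Theorem 5.1 (Optimal oracle inequality).**

*(a) For $1\le\rho\le d^2$, Algorithm 1 with budget $\beta_M\sqrt{2dLT/\rho}$ satisfies, on every instance,*
$$\mathbb E\,\mathsf{Reg}(T)\le\rho R^\star+CL^2\,d\sqrt{T/\rho}.$$

*(b) Let $T\ge d^3$ and $1\le\rho\le cd/L^2$. If an algorithm satisfies $\mathbb E\,\mathsf{Reg}(T)\le\rho R^\star+B$ on every instance with a fixed action set, then*
$$B\ge\frac cL\,d\sqrt{T/\rho}.$$

Adding candidate widths can only decrease $R^\star$. So part (b) also holds against the best of all real widths.

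**Corollary 5.2.** *For $T\ge d^3$, the infimum of the $\rho\ge1$ for which some algorithm guarantees $\mathbb E\,\mathsf{Reg}(T)\le\rho(R^\star+\sqrt T)$ lies between $cd^{2/3}/L^2$ and $CL^2d^{2/3}$.*

*Proof.* For the upper bound, take $\rho=d^{2/3}$ in (a). For the lower bound, either $\rho>cd/L^2$, or (b) with $B=\rho\sqrt T$ gives $\rho^{3/2}\ge cd/L$. ∎

The next theorem describes the trade-off across all widths. For a given algorithm, let $B_i$ be its worst expected regret over the instances for which $\beta_i$ is sufficient.

**Theorem 5.3 (Pareto frontier).**

*(a) Algorithm 1 with budget $B\ge3\sqrt{TL}$ has $B_i\le5MB+7\beta_i^2dLT/B$ for all $i$.*

*(b) For any algorithm, put $B=\min_jB_j$. Then for all $i$,*
$$B_i\ge c\min\Big\{T,\ \frac{\min\{\beta_i^2,d\}\,dT}{B}\Big\}.$$

In our notation, the bound of Pacchiano et al. (2020a, Section 6.5) is of order $(\beta_i/\beta_1)\,\beta_i\sqrt{dT}$. This is the point $B=\beta_1\sqrt{dT}$ of the frontier. Thus no algorithm that competes with all sufficient widths can remove the factor $\beta_i/\beta_1$. Those authors define the best width by requiring its whole ellipsoid to contain $\theta$, although their analysis uses only the resulting regret bound. We make no lower bound claim for that narrower benchmark.

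Both lower bounds come from one family of instances. In it, a small width quickly settles on the optimal action, but confirming that this action is optimal takes much longer.

**Proposition 5.4.** *Let $\beta\ge\beta_1$, let $\chi=d\min\{\beta^2,d\}$, and let $\frac14\sqrt{\chi/T}\le\Delta\le\frac14$. There are a fixed action set and two sets $\Theta_0,\Theta_1$ of admissible parameters with the following properties.*

1. *For each $\theta\in\Theta_0\cup\Theta_1$, every suboptimal action has gap at least $\Delta$.*
2. *Every width of at least $3\sqrt L$ is sufficient on $\Theta_0$, and $\beta$ is sufficient on $\Theta_1$.*
3. *Every algorithm has expected regret at least $c_0\chi/\Delta$ for some $\theta\in\Theta_0$, or at least $c_0\Delta T$ for some $\theta\in\Theta_1$.*

The proof is in Appendix A. The action set consists of one safe action and a random code. The parameter contains a hidden vector, which is a codeword on $\Theta_1$ and an independent vector with the same law on $\Theta_0$. In particular, estimating the norm of the parameter does not separate the two cases.

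*Proof of Theorem 5.1.* (a) Let $B$ be the stated budget. It lies between $5dL\sqrt{T/\rho}\ge3\sqrt{TL}$ and $12dL\sqrt{T/\rho}$.

By Lemma C.1, with probability at least $1-1/T$, learner $M$ has $\|\hat\theta_t-\theta\|_{V_t}\le\beta_M$ throughout. In that case its gaps satisfy $\Delta_t\le2\beta_Mw_t$, so $Q_M\le8\beta_M^2dL$. Let learner $i$ attain $R^\star$. By (1),
$$\gamma\le\frac{2\beta_M^2dL}{B}\,\mathbf 1\{\mathsf{Reg}_i(T)>B\}.$$
Theorem 4.1 and Markov's inequality give
$$\mathbb E\,\mathsf{Reg}(T)\le4MB+\frac{2\beta_M^2dLT}{B^2}R^\star+4=\rho R^\star+4MB+4.$$

(b) Apply Proposition 5.4 with $\beta=\beta_M$, so that $\chi=d^2$. Take $\Delta=C_1dL\sqrt{\rho/T}$ for a large constant $C_1$. If the constant in $\rho\le cd/L^2$ is small enough, then $T\ge d^3$ gives $\Delta\le1/4$.

Apply Lemma 3.1 to $\beta_1$ on $\Theta_0$ and to $\beta_M$ on $\Theta_1$. It gives
$$\rho R^\star\le\frac{C\rho dL^2}{\Delta}\le\frac{c_0d^2}{2\Delta}\quad\text{on }\Theta_0,\qquad\rho R^\star\le\frac{C\rho d^2L^2}{\Delta}\le\frac{c_0\Delta T}{2}\quad\text{on }\Theta_1.$$
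Property 3 now forces $B\ge\frac{c_0}2\min\{d^2/\Delta,\Delta T\}=c_0d^2/(2\Delta)$, which is the claim. ∎

*Proof of Theorem 5.3.* Part (a) follows from Theorem 4.1, (1) and Lemma 3.1.

For (b), take $\beta=\beta_i$ and $\Delta=\min\{1/4,\,c_0\chi/(2B)\}$. Suppose first that $\Delta\ge\frac14\sqrt{\chi/T}$, so that Proposition 5.4 applies. All candidates are sufficient on $\Theta_0$, so the regret there is at most $B<c_0\chi/\Delta$. Hence $B_i\ge c_0\Delta T$.

Otherwise $B>2c_0\sqrt{\chi T}$, and then $B_i\ge B\ge4c_0^2\chi T/B$. ∎

## 6 Extension to Widths Tuned in Every Round

The hard instances of Theorem 5.1 have exponentially many actions. With polynomially many, regret $\tilde O(\sqrt{dT})$ is attainable, and one might hope to attain it by tuning OFUL well. We show that no tuning rule does.

Let $\mathcal F$ be the class of instances with a fixed set of at most $2d$ actions and $\|\theta\|\le C_0\sqrt{\ln d}$, for a suitable absolute constant $C_0$. Put
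$$\psi=\min\{d\sqrt T,\ d^{1/3}T^{2/3}\}.$$

**Theorem 6.1 (Minimax regret of tuned OFUL).**

*(a) A deterministic schedule of widths, depending only on $d$ and $T$, has expected regret at most $CL^2\psi$ on all of $\mathcal F$.*

*(b) There are an instance in $\mathcal F$ and a number $G\ge c\psi/(T\ln^2d)$ such that every suboptimal action has gap at least $G$ and the following holds. For every tuning rule, with probability at least $1-d^{-3}$, the optimal action is not played in the first $T$ rounds until the regret has reached $GT$. On this event,*
$$\mathsf{Reg}(T)\ge c\,\psi/\ln^2d.$$

The instance in (b) is chosen before the rule, so the rule may know $\theta$. For $T\ge d^4$, no rule improves on the worst-case guarantee of the theoretical width by more than logarithmic factors.

*Proof sketch of (b).* The full proof is in Appendix B. The instance has order $d$ pairs of actions with a common midpoint, and the optimal action is a multiple of that midpoint. Within a pair, OFUL prefers the member whose noise has been favorable. Least squares then fits the observed rewards by lowering its estimate of the midpoint. Summed over the pairs, this hides the optimal action by nearly $\sqrt d$ standard errors.

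To stop following the noise within pairs, the tuner needs a width of order $d$ or more. Such a width selects costly decoys first. Exhausting the decoys costs as much as never finding the optimal action.

**Corollary 6.2.** *On the same instance, each of the following has regret at least $c\psi/\ln^2d$ with probability at least $1-1/d$.*

1. *Any algorithm that maximizes $F_t(\hat\mu_t(a),w_t(a))$, where $F_t$ may depend on the past and is convex and differentiable with positive partial derivatives. This includes expected improvement with any incumbent value.*
2. *Any master that selects among at most $d^2$ copies of OFUL, each with its own data and its own tuning rule.*

*Proof.* For the first claim, let $x$ be the (estimate, standard error) pair of the chosen action, and $x'$ that of any other action. Convexity gives
$$\langle\nabla F_t(x),x'-x\rangle\le F_t(x')-F_t(x)\le0.$$
So the chosen action maximizes the index with width $\partial_2F_t(x)/\partial_1F_t(x)$. Equivalences of this kind go back at least to Jones (2001). Expected improvement is $F_t(m,w)=\mathbb E(m+wN-v_t)_+$ with $N\sim N(0,1)$, which has the stated properties for $w>0$.

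For the second claim, extend each copy to $T$ rounds and take a union bound in Theorem 6.1(b). Either no copy plays the optimal action, or one of them has already incurred regret $GT$. ∎

## 7 Conclusions

For tuning the width of OFUL, knowing the algorithm and the linear model does not lower the price of model selection: a black-box master is already optimal. Retuning in every round also cannot close the gap between OFUL and methods that split the data.

Our bounds are tight only up to logarithmic factors, and the upper bounds of Section 5 concern a finite grid of widths. Theorem 6.1 fixes the ridge parameter. We do not know whether it remains true when the ridge parameter is also tuned in every round.

## A Proof of Proposition 5.4

### A.1 Construction

Set
$$m=d-1,\qquad K=\big\lfloor e^{\min\{\beta^2,d\}/2000}\big\rfloor,\qquad s=20\sqrt{\ln K},\qquad\epsilon=\frac{10\Delta}{3s},$$
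and let $\pi=N(0,\frac{s^2}{m}I_m)$. Since $\beta^2\ge110^2\ln d$, we have $K\ge d^5$. Also $1.1s\le\frac12\min\{\beta,\sqrt d\}$.

Draw $u_1,\dots,u_K$ independently from $\pi$, and let $v_j=u_j/\|u_j\|$. By Gaussian concentration, except with probability $2Ke^{-m/300}+2K^2e^{-m/200}=o(1)$,
$$0.9s\le\|u_j\|\le1.1s\quad\text{and}\quad|\langle v_i,u_j\rangle|\le0.1s\qquad\text{for all }i\ne j.\tag{2}$$
By Lemma C.3, with probability at least $1/2$, every set $S=\{u:P(u)>0\}$ with $P$ a polynomial of degree at most two satisfies
$$\Big|\tfrac1K\#\{j:u_j\in S\}-\pi(S)\Big|\le Cm/\sqrt K.\tag{3}$$
Fix a code that satisfies (2) and (3).

The actions are the safe action $(1,0)\in\mathbb R\times\mathbb R^m$ and the code actions $(0,\epsilon v_j)$. The parameter is
$$\theta=(5\Delta/3,\ u+g),\qquad g\sim N(0,I_m)\text{ independent of }u.$$
Under the *null prior*, $u\sim\pi$. Under the *planted prior*, $u=u_J$ with $J$ uniform on $\{1,\dots,K\}$.

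Under either prior, with probability $1-o(1)$,
$$\|u\|\le1.1s,\qquad\|g\|\le1.1\sqrt m,\qquad\max_j|\langle v_j,g\rangle|\le0.1s.\tag{4}$$
The last condition fails with probability at most $2Ke^{-s^2/200}=2/K$. Note that (4) implies $\|\theta\|\le2\sqrt d$.

Let $\Theta_0$ consist of the null draws that satisfy (4) and $\max_j|\langle v_j,u\rangle|\le0.1s$. It has null probability at least $0.9$. On $\Theta_0$, all code actions have mean in $[-2\Delta/3,2\Delta/3]$, so the safe action is optimal with gap at least $\Delta$.

For a planted draw satisfying (4), code action $J$ has mean in $[8\Delta/3,4\Delta]$, and the other code actions have mean in $[-2\Delta/3,2\Delta/3]$. So action $J$ is optimal with gap at least $\Delta$. In both cases all means lie in $[-1,1]$. The set $\Theta_1$ will consist of such draws, so property 1 holds.

### A.2 Sufficient widths

The safe action is orthogonal to all others. After $n$ plays with total noise $W_n$, its index at width $\beta'$ exceeds its mean by at least
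$$\frac{\beta'-1+W_n/\sqrt{1+n}}{\sqrt{1+n}}.$$
For $\beta'\ge3\sqrt L$, this is negative with probability at most $e^{-2L}\le T^{-2}$. A union bound over $n$ proves property 2 on $\Theta_0$.

Now run OFUL with width $\beta$ under the planted prior, and condition on $J=j$. Restrict $V_t$ and $\hat\theta_t$ to the last $m$ coordinates. The prior of $u+g$ is $N(u_j,I)$, so its posterior before round $t$ is $N(\hat\theta_t+V_t^{-1}u_j,\ V_t^{-1})$.

For code action $a$ with label $j$, the ratio $(\langle a,\theta\rangle-\hat\mu_t(a))/w_t(a)$ is therefore conditionally normal with variance one. By Cauchy–Schwarz its mean is at most $\|u_j\|_{V_t^{-1}}\le1.1s\le\beta/2$. Hence the index of this action falls below its mean in some round with probability at most $Te^{-\beta^2/8}\le1/(100T)$.

By Markov's inequality, with prior probability at least $0.99$, this failure probability given $(J,g)$ is at most $1/T$. Let $\Theta_1$ consist of the planted draws that have this property and satisfy (4). It has planted probability at least $0.9$, and $\beta$ is sufficient on it.

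### A.3 Indistinguishability

Let $n=\lfloor m\ln K/(1000\Delta^2)\rfloor$. The range of $\Delta$ gives $c\chi/\Delta^2\le n\le T/2$.

**Lemma A.1.** *Consider any algorithm that plays code actions at most $n$ times. Let $P_0$ and $P_1$ be the laws of its history $\mathcal H$ under the null and planted priors. Then $P_1(E)\ge P_0(E)-0.05$ for every event $E$.*

*Proof.* Let $P^u$ be the law of $\mathcal H$ given $u$, with $g$ integrated out, and put $\Lambda(u)=dP^u/dP_0$. The algorithm's action probabilities cancel in this ratio. What remains is a Gaussian integral over $g$. So for every fixed history, $\ln\Lambda(u)$ is a polynomial in $u$ of degree at most two.

Thus (3) applies to every set $\{u:\Lambda(u)>x\}$ with $x>0$, whatever the history. Integrating over $0<x<\Gamma:=K^{1/4}$ gives
$$\frac{dP_1}{dP_0}=\frac1K\sum_j\Lambda(u_j)\ge\int\min\{\Lambda(u),\Gamma\}\,\pi(du)-CmK^{-1/4}.$$
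Let $\mathbb P$ be the joint law of $(u,\mathcal H)$ under the null prior. It has density $\Lambda$ with respect to $\pi\otimes P_0$. Integrate the last display over $E$ with respect to $P_0$, using $\min\{\Lambda,\Gamma\}\ge\Lambda\mathbf 1\{\Lambda\le\Gamma\}$. This gives
$$P_1(E)\ge P_0(E)-\mathbb P(\Lambda(u)>\Gamma)-CmK^{-1/4}.\tag{5}$$

Under $\mathbb P$, the mean of $\ln\Lambda(u)$ is the mutual information $I(u;\mathcal H)$. Given $\mathcal H$ and $g$, the vector $u$ is Gaussian with covariance $(\frac m{s^2}I+\sum a_ta_t^\top)^{-1}$, where the sum is over code plays. Therefore
$$I(u;\mathcal H)\le I(u;\mathcal H,g)=\tfrac12\,\mathbb E\ln\det\Big(I+\frac{s^2}m\sum a_ta_t^\top\Big)\le\frac{s^2\epsilon^2n}{2m}\le0.006\ln K.$$
The negative part of $\ln\Lambda$ has mean at most $\max_{x>0}x\ln(1/x)<1$. Markov's inequality then gives
$$\mathbb P(\Lambda(u)>\Gamma)\le\frac{I(u;\mathcal H)+1}{\ln\Gamma}\le0.024+\frac4{\ln K}.$$
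Since $K\ge d^5$, the two error terms in (5) sum to at most $0.05$. ∎

To prove property 3, take any algorithm and let $E$ be the event that it makes fewer than $n$ code plays. Forcing it to play the safe action after its $n$-th code play does not change the probability of $E$ for any $\theta$. So Lemma A.1 applies to $E$.

If $P_0(E)\le1/2$, then with null probability at least $0.4$ we have $\theta\in\Theta_0$ and at least $n$ code plays. Some $\theta\in\Theta_0$ then has expected regret at least $0.4n\Delta$.

Otherwise $P_1(E)\ge0.45$. With planted probability at least $0.35$, we have $\theta\in\Theta_1$ and at least $T/2$ plays of the safe action. Some $\theta\in\Theta_1$ then has expected regret at least $0.17\Delta T$. ∎

## B Proof of Theorem 6.1

### B.1 Upper bound

By Lemma 3.1, the constant width $\beta_M$ has expected regret $O(dL\sqrt T)$. It remains to attain $O(L^2d^{1/3}T^{2/3})$. Use width $\infty$, with fixed tie-breaking, for $n=\lceil d^{1/3}T^{2/3}\rceil$ rounds. Use width $1/T$ afterwards. The estimator keeps changing during the second phase, so we must show that this does little harm.

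Standard errors never increase. After the first phase, every action therefore has squared standard error at most $\frac1n\sum_{t\le n}w_t^2\le2dL/n=:w^2$.

Let $\bar\theta=\hat\theta_{n+1}$. The first $n$ actions are deterministic. So $\langle a,\bar\theta-\theta\rangle$ is Gaussian, with standard deviation at most $w$ and mean at most $w\|\theta\|$ in absolute value. With probability at least $1-1/T$, all actions satisfy
$$|\langle a,\bar\theta-\theta\rangle|\le\zeta:=w\big(\|\theta\|+\sqrt{2\ln(4dT)}\big)\le CL\sqrt{d/n}.$$
Condition on such a first phase.

Let $\Phi_j=\|\hat\theta_{n+j+1}-\bar\theta\|^2_{V_{n+j+1}}$, so that $\Phi_0=0$. Lemma C.2 with $\vartheta=\bar\theta$ gives
$$\mathbb E\Phi_j+\tfrac12\sum_{i\le j}\mathbb Ee_{n+i}^2\le2\zeta^2j,\qquad\text{and hence}\qquad\sum_{i\le j}\mathbb E|e_{n+i}|\le2\zeta j.\tag{6}$$

Consider round $t=n+j+1$ with $j\ge1$. Compare the chosen action with the previous $j$ actions:
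$$\hat\mu_t(a_t)+\frac1T\ge\frac1j\sum_{i\le j}\hat\mu_t(a_{n+i})\ge\frac1j\sum_{i\le j}\langle a_{n+i},\theta\rangle-\zeta-\sqrt{\Phi_j/j}.$$
Let $m_j=\frac1j\sum_{i\le j}\mathbb E\Delta_{n+i}$. Taking expectations and using (6) gives $\mathbb E\Delta_t\le m_j+3\zeta+\mathbb E|e_t|$. Therefore
$$m_{j+1}\le m_j+\frac{3\zeta+\mathbb E|e_{n+j+1}|}{j+1}.$$
Also $m_1\le2\zeta+1/T\le3\zeta$. Summation by parts with (6) gives $m_j\le5\zeta\sum_{i\le j}1/i\le5\zeta L$. The total expected regret is at most $2n+5\zeta LT+2=O(L^2d^{1/3}T^{2/3})$. ∎

### B.2 The hard instance

Let $k=\lfloor(d-3)/2\rfloor$, and let $z,u_0,\dots,u_k,f_0,\dots,f_k$ be orthonormal vectors. For a large constant $C_2$ and a small constant $c_3$, both fixed below, set
$$\ell=10\sqrt{\ln k},\qquad\alpha=C_2\sqrt k\ln^2k,\qquad\xi=\frac{\ell\sqrt k}{\alpha}=\frac{10}{C_2\ln^{3/2}k},$$
$$G=\frac{c_3\sqrt k}{\alpha}\min\Big\{\frac k{\sqrt T},\Big(\frac kT\Big)^{1/3}\Big\},\qquad\epsilon=\frac G{100\ell},\qquad n_0=\epsilon^{-2},\qquad h=\min\{k\epsilon,\tfrac12\}.$$
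These choices give
$$G^2T\le k^2,\qquad G^3T\le k,\qquad k^{2/3}\le n_0,\qquad T\le k^2n_0.\tag{7}$$

The parameter is $\theta=25\ell z+2\cdot10^4\ell\,u_0+f_0$. There are $3k+4\le2d$ actions, where $i$ ranges over $1,\dots,k$:

| Name | Action | Mean reward |
|---|---|---|
| baselines | $b^\pm=\pm4\epsilon z$ | $\pm G$ |
| optimal action | $a^\star=\epsilon u_0/100$ | $y:=2G$ |
| mirror | $-3a^\star$ | $-6G$ |
| pairs | $p_i^\pm=a^\star/\alpha\pm\epsilon u_i$ | $y/\alpha$ |
| decoys | $q_i=-hf_0+4\epsilon f_i$ | $-h$ |

This instance lies in $\mathcal F$, and every suboptimal action has gap at least $G$. Call $a^\star$, the mirror and the pairs *central*. Baselines, central actions and decoys span mutually orthogonal subspaces, so least squares treats the three groups separately.

By (7), making $kn_0/16$ decoy plays costs at least $hkn_0/16\ge\min\{k^2/G,\,k/G^2\}\ge GT$. So Theorem 6.1(b) follows from the next statement.

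**Proposition B.1.** *For every tuning rule, with probability at least $1-d^{-3}$, the action $a^\star$ is not played in the first $T$ rounds until at least $kn_0/16$ decoy plays have been made.*

### B.3 The least-squares estimate

The formulas below describe the start of any round up to the first play of $a^\star$. We omit the time index.

Let $n_i$ be the number of plays of pair $i$, and write $s=\pm1$ for the sign of a play. With sums over the plays of pair $i$, define
$$\nu_i=n_0+n_i,\qquad\sigma_i=\frac1{\nu_i}\sum s,\qquad W_i=\sum s\eta.$$
Let $n_-$ be the number of mirror plays, let $\hat y=\hat\mu(a^\star)$, and put
$$D_0=10^4n_0,\qquad D=D_0+9n_-+\alpha^{-2}\sum_i(n_i-\nu_i\sigma_i^2).$$

In the coordinates $y'=\langle a^\star,\theta'\rangle$ and $x_i=\epsilon\langle u_i,\theta'\rangle$, the ridge penalty is $D_0y'^2+n_0\sum_ix_i^2$. For given $y'$, the best $x_i$ is $W_i/\nu_i-\sigma_i(y'-y)/\alpha$. Eliminating the $x_i$ leaves the Schur complement $D$ and gives
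$$w(a^\star)^2=\frac1D,\qquad w(p_i^s)^2=\frac1{\nu_i}+\frac{(1-s\sigma_i)^2}{\alpha^2D},\tag{8}$$
$$\hat\mu(p_i^s)=\frac y\alpha+\frac{sW_i}{\nu_i}+(1-s\sigma_i)\frac{\hat y-y}\alpha,\tag{9}$$
$$D\hat y=(D-D_0)y-3\sum_{\text{mirror}}\eta+\frac1\alpha\Big(\sum_{\text{pairs}}\eta-\sum_i\sigma_iW_i\Big).$$

For a play of $p_i^s$, define, using the values just before the play,
$$\omega=\frac{\nu_i(1-s\sigma_i)}{\nu_i+1}=\frac{n_0+2\,\#\{\text{earlier plays of }p_i^{-s}\}}{\nu_i+1}\in(0,2).\tag{10}$$
Direct substitution shows that this play adds $\omega(\eta-sW_i/\nu_i)$ to the last bracket above. It also adds $\omega^2(\nu_i+1)/\nu_i$ to $n_i-\nu_i\sigma_i^2$. Hence $D$ is nondecreasing, and
$$D\hat y=(D-D_0)y+X-Z/\alpha,\tag{11}$$
where
$$X=\frac1\alpha\sum_{\text{pairs}}\omega\eta-3\sum_{\text{mirror}}\eta,\qquad Z=\sum_{\text{pairs}}\omega\,\frac{sW_i}{\nu_i}.$$
The coefficients of the noise in $X$ are predictable, and their squares sum to at most $D-D_0$. The term $Z$ is the bias caused by following the noise within pairs.

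Finally, let $n_b$ be the number of baseline plays, let $W_b=\sum s\eta$ over those plays, and put $\nu_b=n_0/16+n_b$. Then $\hat\mu(b^+)=(n_bG+W_b)/\nu_b$ and $w(b^\pm)=\nu_b^{-1/2}$.

### B.4 The good event

Let $W_i(l)$ be the value of $W_i$ after $l$ plays of pair $i$. Each increment $s\eta$ is standard normal and independent of the past. After padding with fresh normals, $W_1(\cdot),\dots,W_k(\cdot)$ are therefore independent Gaussian random walks.

**Lemma B.2.** *There is an absolute constant $c_1>0$ such that, with probability at least $1-d^{-3}$, all of the following hold.*

- **(E1)** *$\|\hat\theta_t-\theta\|_{V_t}\le\ell\sqrt k$ for all $t\le T$.*
- **(E2)** *$|X|\le\ell\sqrt D$, $|W_b|\le\ell\sqrt{\nu_b}$ and $|W_i|\le\ell\sqrt{\nu_i}$ for all $i$, in all rounds $t\le T$ up to the first play of $a^\star$.*
- **(E3)** *$\sum_{l<n}|W_i(l)|\ge c_1(n/\ln k)^{3/2}$ for all $i$ and all integers $n\in[n_0k^{-1/3},4n_0]$.*
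- **(E4)** *For every power of two $n\in[n_0/2,T]$, at least $c_1k$ walks satisfy $W_i(l)\ge\sqrt n$ on $[n/4,n/2)$ and $W_i(l)\le-\sqrt n$ on $[3n/4,n)$.*

*Proof.* By (7), $\ln\det V_t\le d\ln(1+2k^4)$. So Lemma C.1(i) with $\delta=k^{-5}$ gives (E1).

For (E2), apply Lemma C.1(ii) with $\delta=k^{-6}$ to each of the $k+2$ sums, with $v_0=D_0$, $n_0/16$ and $n_0$ respectively. In each case $v_t/v_0\le17k^2$.

For (E3), by monotonicity it suffices to treat the $O(\ln k)$ powers of two in $[n_0k^{-1/3}/2,\,4n_0]$. Each such $n$ is at least $k^{1/3}/2$. Place $\lceil10\ln k\rceil$ disjoint windows of length $2r$ in $[0,n)$, with $r\ge cn/\ln k$. In each window, subtract the sum of $W_i$ over the first half from its sum over the second half. These differences are independent centered Gaussians with variance at least $r^3/3$.

Each difference exceeds $r^{3/2}/3$ in absolute value with probability at least $1/2$. If one of them does, then $\sum_{l<n}|W_i(l)|\ge r^{3/2}/3$. So the failure probability is at most $k^{-6}$ for each $i$ and $n$.

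For (E4), view $W_i$ as a Brownian motion at integer times. By scaling, each walk has the stated pattern with probability at least an absolute constant. Chernoff's bound and a union bound over $O(\ln k)$ values of $n$ give (E4).

The total failure probability is $O(k^{-5}\ln k)\le d^{-3}$. ∎

### B.5 Proof of Proposition B.1

Assume (E1)–(E4). Suppose that $a^\star$ is first played in a round $\tau\le T$, after fewer than $kn_0/16$ decoy plays. All statements below concern rounds up to $\tau$, and $\beta$ denotes the width of the current round.

Some decoy $q_j$ has been played fewer than $n_0/16$ times. By Cauchy–Schwarz,
$$w(q_j)\ge\frac{\langle q_j,f_j\rangle}{\|f_j\|_V}\ge\frac{4\epsilon}{\sqrt2}\ge2.8\epsilon.\tag{12}$$
Central actions have standard error at most $\sqrt2\epsilon$. So $\beta<\infty$ whenever one of them is played.

**Step 1: a central action is played only if its index is at least $0.8G$.** At the first central play, all central estimates are zero, while one of $b^\pm$ has a nonnegative estimate. Comparing indices gives $\nu_b\ge n_0/2$. From that round on, (E2) gives
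$$\hat\mu(b^+)\ge\tfrac78G-\sqrt2\,\ell\epsil\ge0.8G,$$
because $\ell\epsilon=G/100$.

**Step 2: the pairs are sampled evenly.** By (E1) and (8),
$$|\hat y-y|/\alpha\le\xi/\sqrt D.\tag{13}$$
Together with (9) and (E2), this bounds every pair estimate in absolute value by $2G/\alpha+\ell\epsilon+2\xi\epsilon\le G/10$.

Suppose $p_i^s$ is played, and let $w$ be its standard error. Step 1 gives $\beta w\ge0.7G$. So all pair estimates are at most $\beta w/7$ in absolute value, and the largest index is at most $\frac87\beta w$.

Averaging the indices of $a^\star$ and the mirror with weights $\frac34$ and $\frac14$ gives $\frac32\beta/\sqrt D$. Hence $D^{-1/2}\le\frac{16}{21}w$, and (8) gives $w\le1.05\nu_i^{-1/2}$. Comparison with $p_j^+$ gives $\nu_j^{-1/2}\le\frac97w$. Thus, whenever pair $i$ is played,
$$D\ge\nu_i\qquad\text{and}\qquad\nu_i\le1.83\,\nu_j\ \text{ for all }j.\tag{14}$$
Put $\nu=\min_i\nu_i$. It follows that $\max_i\nu_i\le2\nu$ at all times.

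**Step 3: the chosen sign follows the noise.** Suppose again that $p_i^s$ is played. By Step 2, the largest index is at most $1.2\beta\epsilon$. If $\beta>k$, then (E1) and (12) would give the decoy $q_j$ an index of at least
$$-k\epsilon+2.8\epsilon(\beta-\ell\sqrt k)>1.2\beta\epsilon.$$
So $\beta\le k$. By (8) and (14),
$$|w(p_i^+)-w(p_i^-)|\le\frac{4|\sigma_i|}{\alpha^2D}\cdot\frac{\sqrt{\nu_i}}2\le\frac{2|\sigma_i|}{\alpha^2\sqrt{\nu_i}}.$$
Now compare the indices of $p_i^s$ and $p_i^{-s}$, using (9), (13) and (14):
$$\frac{sW_i}{\nu_i}\ge-\Big(\xi+\frac k{\alpha^2}\Big)\frac{|\sigma_i|}{\sqrt{\nu_i}}.$$
Since $k/\alpha^2\le\xi$ and $|\sigma_i|\sqrt{\nu_i}\le\sqrt{n_i}$, we obtain
$$sW_i\ge-2\xi\sqrt{n_i}.\tag{15}$$

**Step 4: the bias accumulates.** Let $Z^+=\sum_{\text{pairs}}\omega|W_i|/\nu_i$. It is nondecreasing and at least $Z$. With $c_2=c_1/144$, we claim that
$$Z^+\ge c_2k\sqrt\nu\ \text{ whenever }\nu\ge2n_0,\qquad\text{and}\qquad Z\ge0.99Z^+-\alpha\sqrt{n_0}\ \text{ always}.\tag{16}$$
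By (15), the contribution of pair $i$ to $Z^+-Z$ is at most
$$8\xi\sum_{l<n_i}\frac{\sqrt l}{n_0+l}\le8\xi\min\{n_i^{3/2}/n_0,\ 2\sqrt{n_i}\}.\tag{17}$$

*Case $\nu\ge2n_0$.* Take a power of two $n\in(\nu/4,\nu/2]$. Every pair has been played at least $n$ times. Consider a walk with the pattern in (E4). By (15), its sign is $+$ for $l\in[n/4,n/2)$ and $-$ for $l\in[3n/4,n)$.

During the second interval, $\nu_i+1\le3n$, and (10) gives $\omega\ge1/6$. This walk therefore contributes at least
$$\frac n4\cdot\frac16\cdot\frac{\sqrt n}{3n}\ge\frac{\sqrt\nu}{144}$$
to $Z^+$. This proves the first claim. Then (17) gives $Z^+-Z\le16\xi k\sqrt{2\nu}\le0.01Z^+$, if $C_2$ is large enough.

*Case $\nu<2n_0$.* Every play so far had $\nu_i+1\le4n_0$, and so $\omega\ge1/4$. By (E3), a pair with $n_i\ge n_0k^{-1/3}$ contributes at least $c_1(n_i/\ln k)^{3/2}/(16n_0)$ to $Z^+$. If $C_2$ is large enough, this is at least $100$ times the bound (17). The remaining pairs contribute at most $8\xi\sqrt{kn_0}\le\alpha\sqrt{n_0}$ to $Z^+-Z$ in total. This proves (16).

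**Step 5: the optimal action is underestimated.** The two members of a least-played pair have average index at least $\hat y/\alpha+\beta/\sqrt\nu$. The mirror has index $-3\hat y+3\beta/\sqrt D$. So the mirror is played only if $\hat y\le0$ or $D\le9\nu$. In either case, (11) and (E2) give
$$(D-D_0)y\le Z^+/\alpha+\ell\sqrt D+9\nu y.$$
This also holds in round 1, and its right side is nondecreasing in time. Since the start of the most recent mirror round, or since round 1 if there was none, $D$ has grown by at most $9+\alpha^{-2}\sum_in_i\le\nu$. Therefore, at all times,
$$(D-D_0)y\le Z^+/\alpha+\ell\sqrt D+10\nu y.\tag{18}$$

We bound the last two terms. From $D\ge D_0$ we get $\sqrt{n_0}\le\ell\sqrt D\le10^{-4}Dy$. If $\nu<2n_0$, then $10\nu y\le0.01Dy$. If $\nu\ge2n_0$, then $\nu\le2\min_in_i\le2T/k$, and so
$$10\nu y\le20G\sqrt{2T/k}\,\sqrt\nu\le30c_3\,k\sqrt\nu/\alpha\le0.01Z^+/\alpha,$$
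by (16) with $c_3=c_2/3000$. Thus (18) yields
$$(D-D_0)y\le1.01Z^+/\alpha+0.0101Dy.$$
This implies $0.99Z^+/\alpha\ge0.98(D-D_0)y-0.01Dy$. Substituting into (11) and using (16),
$$D\hat y\le(D-D_0)y-0.99Z^+/\alpha+\ell\sqrt D+\sqrt{n_0}\le0.04Dy.$$
In particular, $\hat y\le G/4$ in round $\tau$.

**Step 6: contradiction.** Since $a^\star$ is played in round $\tau$, Step 1 gives $\beta/\sqrt D\ge0.8G-\hat y>2\hat y$. The index of the mirror then exceeds that of $a^\star$ by $2\beta/\sqrt D-4\hat y>0$. So $a^\star$ does not maximize the index, a contradiction. ∎

## C Ancillary Technical Lemmas

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2 and Lemma 11). *Let $\delta\in(0,1)$. The following hold for any adaptive choice of actions.*

*(i) With probability at least $1-\delta$, for all $t$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le\|\theta\|+\sqrt{\ln\det V_t+2\ln(1/\delta)}.$$

*(ii) Let $h_t$ be predictable scalars, let $v_0>0$, and put $v_t=v_0+\sum_{s\le t}h_s^2$. With probability at least $1-\delta$, for all $t$,*
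$$\Big(\sum_{s\le t}h_s\eta_s\Big)^2\le v_t\big(\ln(v_t/v_0)+2\ln(1/\delta)\big).$$

*(iii) We have $\sum_{t\le T}\ln(1+w_t^2)=\ln\det V_{T+1}\le d\ln(1+T\max_t\|a_t\|^2)\le dL$. In particular, $\sum_{t\le T}w_t^2\le2dL$.*

**Lemma C.2.** *For fixed $\vartheta$, conditionally on the past and on $a_t$,*
$$\mathbb E\|\hat\theta_{t+1}-\vartheta\|_{V_{t+1}}^2-\|\hat\theta_t-\vartheta\|_{V_t}^2=\langle a_t,\theta-\vartheta\rangle^2+\frac{w_t^2-e_t^2}{1+w_t^2}.$$

*Proof.* This is the standard identity for online ridge regression (Azoury and Warmuth, 2001). Let $F_t(x)=\|x\|^2+\sum_{s<t}(r_s-\langle a_s,x\rangle)^2$, so that $\|\hat\theta_t-\vartheta\|_{V_t}^2=F_t(\vartheta)-\min F_t$. Round $t$ increases $F_t(\vartheta)$ by $(\eta_t+\langle a_t,\theta-\vartheta\rangle)^2$. It increases $\min F_t$ by $(\eta_t-e_t)^2/(1+w_t^2)$. Subtract and take the expectation over $\eta_t$. ∎

**Lemma C.3.** *Let $u_1,\dots,u_K$ be i.i.d. from a distribution $\pi$ on $\mathbb R^m$. With probability at least $1/2$, inequality (3) holds for all sets $\{u:P(u)>0\}$ with $P$ a polynomial of degree at most two.*

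*Proof.* These polynomials form a vector space of dimension $\binom{m+2}2\le3m^2$, which bounds the VC dimension of the sets. For a class of VC dimension $v$, the expected supremum of the deviation in (3) is at most $C\sqrt{v/K}$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality completes the proof. ∎
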